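# The Orders of Convergence of the NRMIL Spectral Conjugate Gradient Method under Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Gao and Zhang proved that their NRMIL method is globally convergent. We study how fast it can converge under exact line search, from any initial point. Suppose that an infinite run tends to a minimizer near which the Hessian is Lipschitz continuous, and that the Hessian at this point is positive definite with $s$ distinct eigenvalues. Let $\tau_m$ be the largest positive root of $\tau^2+\tau^{2-m}=2$. We prove that the Q-order is at most $\max\{\tau_s,(1+\sqrt{17})/4\}<\sqrt2$. If $\ln\|g_{k+1}\|/\ln\|g_k\|$ has a limit greater than 1, this limit is one of $\tau_5,\dots,\tau_s$. Each of these values is attained on a smooth strongly convex function with the given Hessian at its minimizer. Hence the largest Q-order in $n\ge7$ variables is exactly $\tau_n$. On a strictly convex quadratic, the method either stops within two steps or never stops, and in the second case $\|g_k\|\ge\exp(-O(k^2))$.

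**Key words:** spectral conjugate gradient method; exact line search; order of convergence; lower bound; finite termination

The subject of this paper is the unconstrained problem

$$\min f(x),\quad x\in\mathbf R^n,$$

where $f$ is smooth with gradient $g$. A conjugate gradient (CG) method sets $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0$ and $d_k$ combines $g_k=g(x_k)$ with $d_{k-1}$.

Rivaie et al [2] used $\|d_{k-1}\|^2$ as the denominator of the conjugate parameter, and Wei et al [3] rescaled the previous gradient in its numerator. Building on both ideas, Huang et al [1] defined the NRMIL method by

$$d_k=-\Big(1+\beta_k\frac{g_k^{\rm T}d_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},\qquad
\beta_k=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^{\rm T}g_{k-1}|}{\mu|g_k^{\rm T}d_{k-1}|+\|d_{k-1}\|^2},\quad\mu>1.\tag{1}$$

They proved $\liminf\|g_k\|=0$ under Armijo and Wolfe line searches. They left open how the initial point and $\mu$ affect the speed.

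More is known about the classical CG methods with exact line search. Cohen [4] proved $n$-step quadratic convergence with restarts. Crowder and Wolfe [5] gave a linearly convergent example without restarts. Powell [6] showed that, on a convex quadratic with an arbitrary downhill first direction, CG either terminates or converges only linearly. His theorem limits the speed of every run and is the closest earlier result to ours. It does not cover (1), which differs from linear CG even on quadratics. More recently, Das Gupta et al [7] bounded the worst-case linear rates of the FR and PRP methods, and Liu et al [8] showed that the smallest Q-order of BFGS with exact line search is one.

We ask how far the convergence theorem of [1] can be strengthened when the line search is exact and the function and initial point are as favorable as possible. For a run tending to a nondegenerate minimizer $x^*$, put $\ell_k=-\ln\|g_k\|$. Its *Q-order* is $\liminf\ell_{k+1}/\ell_k$. This is the supremum of the $q$ for which $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^q)$. If $\ell_{k+1}/\ell_k$ converges, we call the limit the *exact order*.

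Let $\tau_m$ be the largest positive root of

$$\tau^2+\tau^{2-m}=2.\tag{2}$$

As a function of $\ln\tau$, the left side is strictly convex, with value $2$ and slope $4-m$ at $\tau=1$. Thus $\tau_m=1$ for $m\le4$. For $m\ge5$, $\tau_m$ is the only root greater than 1, and it increases to $\sqrt2$.

**Tab. 1 The numbers $\tau_m$**

| $m$ | $\le4$ | 5 | 6 | 7 | 8 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\tau_m$ | 1 | 1.1787 | 1.2720 | 1.3247 | 1.3562 | 1.3884 | $\sqrt2$ |

Section 1 treats quadratics. Section 2 shows that, for a Lipschitz Hessian, these numbers are the only possible exact orders, and it bounds the Q-order. Section 3 constructs runs of every order $\tau_m>1$. We know of no earlier description of the possible orders of NRMIL. The recurrences in Lemma 1 are modeled on those used by Paige [9] and Simon [10] to study loss of orthogonality in the Lanczos process.

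## 1 NRMIL method and its behavior on quadratics

With exact line search, the method runs as follows.

Step 0: Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$. Otherwise, if $k\ge1$, form $d_k$ from (1).

Step 2: Find $\alpha_k>0$ with $g(x_k+\alpha_kd_k)^{\rm T}d_k=0$.

Step 3: Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

The term containing $\mu$ vanishes, so all results below hold for every $\mu$. Write $p_k=-d_k$, $E_k=\|g_k\|$ and $r_k=E_k/E_{k-1}$. Then

$$p_k=g_k+\beta_kp_{k-1},\qquad g_k^{\rm T}p_{k-1}=0,\qquad g_k^{\rm T}p_k=E_k^2.\tag{3}$$

Put $t_0=0$, $t_k=\beta_k\|p_{k-1}\|/E_k$ and $\gamma_k=|g_k^{\rm T}g_{k-1}|/(E_kE_{k-1})$. The number $t_k$ is the tangent of the angle between $g_k$ and $p_k$, and $\|p_k\|^2=(1+t_k^2)E_k^2$. Formula (1) gives

$$\beta_k=\eta_kr_k^2,\qquad \eta_k=\frac{1-\gamma_k}{1+t_{k-1}^2},\qquad t_k=\frac{(1-\gamma_k)r_k}{\sqrt{1+t_{k-1}^2}}.\tag{4}$$

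Since $g_k\perp p_{k-1}$ and $1-\gamma_k\ge(1-\gamma_k^2)/2$, we have

$$t_k\le r_k,\qquad\gamma_k^2\le\frac{t_{k-1}^2}{1+t_{k-1}^2},\qquad\frac1{2(1+t_{k-1}^2)^2}\le\eta_k\le1.\tag{5}$$

For $j<k$, define

$$y_k=\frac{g_k-g_{k+1}}{\alpha_k},\qquad W_{k,j}=\frac{g_k^{\rm T}p_j}{E_j^2},\qquad S_{k,j}=\frac{p_j^{\rm T}y_k-p_k^{\rm T}y_j}{E_j^2}.$$

Note that $W_{k,k-1}=0$. On a quadratic with Hessian $A$, we have $y_k=Ap_k$ and hence $S_{k,j}=0$.

**Lemma 1** Let $k\ge2$ and $g_0,\dots,g_k\ne0$. Then

$$g_k^{\rm T}g_j=E_j^2(W_{k,j}-\eta_jW_{k,j-1}),\qquad1\le j<k,\tag{6}$$

$$\frac{\alpha_{k-1}}{\alpha_k}W_{k+1,k-1}=\eta_{k-1}W_{k,k-2}+(1-\eta_k)r_k^2-\alpha_{k-1}S_{k,k-1}.\tag{7}$$

For $1\le j\le k-2$,

$$\eta_jW_{k,j-1}=\Big(1-\frac{\alpha_j}{\alpha_k}\Big)W_{k,j}+\frac{\alpha_j}{\alpha_k}W_{k+1,j}+R_{k,j},\tag{8}$$

where

$$R_{k,j}=r_{j+1}^2(\eta_{j+1}W_{k,j}-W_{k,j+1})+\frac{\alpha_j\beta_k}{\alpha_{k-1}}(W_{k-1,j}-W_{k,j})+\alpha_j(S_{k,j}-\beta_kS_{k-1,j}).$$

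**Proof** Substituting $g_j=p_j-\beta_jp_{j-1}$ gives (6). By (3) and (6),

$$\alpha_kp_{k-1}^{\rm T}y_k=-E_{k-1}^2W_{k+1,k-1},$$

$$\alpha_{k-1}p_k^{\rm T}y_{k-1}=g_k^{\rm T}g_{k-1}+\beta_kE_{k-1}^2-E_k^2=-\eta_{k-1}E_{k-1}^2W_{k,k-2}-(1-\eta_k)E_k^2.$$

These give (7). Finally, $p_k-\beta_kp_{k-1}=g_k$ implies

$$S_{k,j}-\beta_kS_{k-1,j}=\frac{W_{k,j}-W_{k+1,j}}{\alpha_k}-\beta_k\frac{W_{k-1,j}-W_{k,j}}{\alpha_{k-1}}-\frac{g_k^{\rm T}(g_j-g_{j+1})}{\alpha_jE_j^2}.$$

Applying (6) to the last term gives (8). ∎

**Theorem 1** Let $f$ be a strictly convex quadratic with condition number $\kappa$, and let the line search be exact. If $g_0$ lies in a sum of at most two eigenspaces of the Hessian, NRMIL stops within two steps. Otherwise it never stops, and

$$\ln\|g_k\|\ge-\frac{k^2}4\ln\big(2(1+\kappa)^2\big)-O(k).$$

**Proof** Since $\eta_1=1$, the first two steps are those of linear CG. This proves the first claim. In the other case it gives $g_2\ne0$ and $W_{2,0}=0$.

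Put $z_k=W_{k,k-2}/\alpha_{k-1}$. By (7),

$$z_{k+1}=\eta_{k-1}z_k+(1-\eta_k)r_k^2/\alpha_{k-1}.$$

As $t_1>0$, we have $\eta_2<1$ and $z_3>0$. By induction, $z_k>0$ and hence $g_k\ne0$ for all $k\ge3$.

The values of $f$ decrease, so $r_k^2\le\kappa$. By (5), $\eta_k\ge\eta:=1/(2(1+\kappa)^2)$, and $\alpha_k=E_k^2/(p_k^{\rm T}Ap_k)$ is bounded away from zero. Therefore $z_3\eta^{k-3}\le z_k\le CE_k/E_{k-2}$ for a constant $C$. Multiplying over the indices of each parity proves the bound. ∎

## 2 The possible orders of NRMIL method

This section uses two assumptions.

**Assumption 1** We have $g(x^*)=0$, the Hessian of $f$ exists and is Lipschitz continuous near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite with $s$ distinct eigenvalues.

**Assumption 2** The line search is exact, $g_k\ne0$ for all $k$, and $x_k\to x^*$.

All estimates refer to large indices, and constants may depend on the run. We write $u_k\asymp v_k$ if $u_k/v_k$ stays between two positive constants.

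**Lemma 2** Under Assumptions 1 and 2, $\|x_k-x^*\|\asymp\|p_k\|\asymp E_k$ and $\alpha_k\asymp1$. For $j<k$,

$$E_k=O(E_j),\qquad y_k=Ap_k+O(E_k^2),\qquad S_{k,j}=O(E_k),\qquad W_{k,j}=O(r_k).\tag{9}$$

**Proof** The iterates eventually lie in a ball where $f$ is strongly convex. There $f(x_k)$ decreases, and $f(x_k)-f(x^*)\asymp\|x_k-x^*\|^2\asymp E_k^2$. Hence $E_k=O(E_j)$, and (5) gives $\|p_k\|\asymp E_k$.

The mean Hessian $A_k$ on the $k$th step satisfies $y_k=A_kp_k$ and $A_k=A+O(E_k)$. Thus $\alpha_k=E_k^2/(p_k^{\rm T}A_kp_k)\asymp1$. The symmetry of $A$ gives the bound on $S_{k,j}$, and the Cauchy–Schwarz inequality gives the bound on $W_{k,j}$. ∎

Call a run *fast* if it satisfies both assumptions and has Q-order greater than 1. Then $r_k$ tends to zero faster than every geometric sequence. By (4) and (5),

$$\eta_k\to1,\qquad t_k/r_k\to1,\qquad p_k=g_k+O(r_kE_k).\tag{10}$$

**Lemma 3** In a fast run, let $u_k=O(r_k)$ and $|u_k|\le C|u_{k+1}|+C\varepsilon_k$, where $\varepsilon_k>0$ and $\varepsilon_{k+1}=o(\varepsilon_k)$. Then $u_k=O(\varepsilon_k)$.

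**Proof** Iteration gives $|u_k|\le C^N|u_{k+N}|+\sum_{i=0}^{N-1}C^{i+1}\varepsilon_{k+i}$. The first term vanishes as $N\to\infty$. For large $k$, the sum is at most $2C\varepsilon_k$. ∎

Let $\Lambda_k$ be an eigenvalue of $A$ nearest to $1/\alpha_k$. We call it the *label* of $k$. The next lemma shows that nearby gradients with equal labels are almost parallel, even for a multiple eigenvalue.

**Lemma 4** In a fast run, $1/\alpha_k-\Lambda_k\to0$. For fixed $m\ge1$, along the indices with $\Lambda_{k-m}=\Lambda_k$,

$$\frac{|g_k^{\rm T}g_{k-m}|}{E_kE_{k-m}}\to1.$$

**Proof** By (9) and (10), $Ap_k=p_k/\alpha_k+o(E_k)$. This proves the first claim. It also shows that $g_k/E_k$ is within $o(1)$ of the eigenspace of $\Lambda_k$.

Fix an eigenvalue $\lambda$, and let $\Pi$ be the orthogonal projection onto its eigenspace. Write $u\wedge v=uv^{\rm T}-vu^{\rm T}$ and $\omega_k=(\Pi g_k\wedge\Pi p_k)/E_k^2$. Since $\Pi g_{k+1}=\Pi g_k-\alpha_k\lambda\Pi p_k+O(E_k^2)$,

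$$\omega_{k+1}=\frac{\beta_{k+1}}{E_{k+1}^2}\,\Pi g_{k+1}\wedge\Pi p_k=\eta_{k+1}\omega_k+O(E_k).$$

Also $\omega_k=O(r_k)$ by (10). Lemma 3, applied to $\|\omega_k\|$, gives $\omega_k=O(E_k)$.

Now let $\Lambda_k=\lambda$, so that $\|\Pi p_k\|\asymp E_k$. Let $v$ be any unit vector in this eigenspace with $v^{\rm T}p_k=0$. The bound on $v^{\rm T}\omega_k$ gives $v^{\rm T}g_k=O(E_k^2)$. Apply the relations

$$v^{\rm T}p_{l-1}=\frac{v^{\rm T}p_l-v^{\rm T}g_l}{\eta_lr_l^2},\qquad v^{\rm T}g_{l-1}=v^{\rm T}g_l+\alpha_{l-1}\lambda v^{\rm T}p_{l-1}+O(E_{l-1}^2)$$

for $l=k,\dots,k-m+1$. At each stage both left sides are $O(E_{l-1}^2)$, uniformly in $v$. In particular $v^{\rm T}g_{k-m}=O(E_{k-m}^2)$. If $\Lambda_{k-m}=\lambda$, it follows that $g_{k-m}/E_{k-m}$ is within $o(1)$ of the line through $\Pi p_k$. So is $g_k/E_k$. ∎

Put

$$\rho_k=E_k/E_{k-2},\qquad\varepsilon_k=\rho_k^2+E_k,$$

and let $k'$ denote the last index before $k$ with the same label as $k$.

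**Lemma 5** Suppose that a fast run satisfies $\varepsilon_{k+1}=o(\varepsilon_k)$. For fixed $m\ge1$, along the indices with $k'=k-m$,

$$\ell_k+\ell_{k-m}=2\ell_{k-2}+O(1).\tag{11}$$

**Proof** Let $\pi_{k,m}=\prod_{l=k-m+1}^{k-2}(1-\alpha_l/\alpha_k)$, with $\pi_{k,2}=1$. We first show, for each fixed $m\ge2$ and with no condition on labels, that

$$W_{k,k-m}=-(\pi_{k,m}+o(1))\rho_k^2+O(E_k).\tag{12}$$

By (4) and (6), $1-\eta_k=(t_{k-1}^2+\gamma_k)/(1+t_{k-1}^2)$ and $\gamma_k=\eta_{k-1}|W_{k,k-2}|/r_k$. Hence

$$(1-\eta_k)r_k^2=(1+o(1))\rho_k^2+O(r_k|W_{k,k-2}|).$$

Equality (7) becomes

$$(1+o(1))W_{k,k-2}=\frac{\alpha_{k-1}}{\alpha_k}W_{k+1,k-1}-(1+o(1))\rho_k^2+O(E_k).$$

Lemma 3 gives $W_{k,k-2}=O(\varepsilon_k)$. Thus $W_{k+1,k-1}=o(\varepsilon_k)$, and (12) holds for $m=2$.

Suppose that (12) holds up to $m$, and take $j=k-m$ in (8). We have

$$r_k^2\varepsilon_{k-1}=r_{k-2}^2\rho_k^2+r_kE_k=o(\varepsilon_k).$$

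The induction hypothesis and (9) therefore give $R_{k,j}=o(\varepsilon_k)+O(E_k)$. Lemma 3 applies to $u_k=W_{k,k-m-1}$ and gives $u_k=O(\varepsilon_k)$. Then $W_{k+1,j}=u_{k+1}=o(\varepsilon_k)$, and (8) yields (12) for $m+1$.

Inserting (12) in (6), we obtain

$$\frac{g_k^{\rm T}g_{k-m}}{E_kE_{k-m}}=(D_{k,m}+o(1))\frac{E_kE_{k-m}}{E_{k-2}^2}+O(E_{k-m}),$$

where $D_{k,1}=1$ and $D_{k,m}=-\pi_{k,m}\alpha_{k-m}/\alpha_k$ for $m\ge2$. If $k'=k-m$, every index in the product $\pi_{k,m}$ has a label different from $\Lambda_k$. Hence $|D_{k,m}|\asymp1$. By Lemma 4, the left side tends to 1 in absolute value. Thus $E_kE_{k-m}\asymp E_{k-2}^2$, which is (11). ∎

**Theorem 2** Suppose that Assumptions 1 and 2 hold.

1) If the run has an exact order $\tau>1$, then $s\ge5$ and $\tau\in\{\tau_5,\dots,\tau_s\}$.

2) The Q-order of the run is at most $\max\{\tau_s,(1+\sqrt{17})/4\}$. In particular, it is less than $\sqrt2$, and it is at most $\tau_s$ when $s\ge7$.

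**Proof** 1) We have $\ln(\rho_{k+1}/\rho_k)=-\big((\tau-1)(1-\tau^{-2})+o(1)\big)\ell_k\to-\infty$, so Lemma 5 applies. Among any $s+1$ consecutive indices, two share a label. Thus, for some $m\le s$, we have $k'=k-m$ infinitely often. Dividing (11) by $\ell_{k-2}$ and taking the limit gives (2). Since $\tau>1$, we conclude that $m\ge5$ and $\tau=\tau_m$.

2) Suppose that the Q-order exceeds a number $q>(1+\sqrt{17})/4$. It suffices to prove $q\le\tau_s$. For large $k$,

$$-\ln\rho_{k+1}^2=2(\ell_{k+1}-\ell_{k-1})\ge2(q-q^{-1})\ell_k.$$

Since $2(q-q^{-1})>1$, we have $\varepsilon_{k+1}=o(E_k)$, and Lemma 5 applies.

Fix $N>s$ and put $M=(s+1)(N+1)$. In a block of $M$ consecutive indices, those with $k-k'>M$ have distinct labels, so there are at most $s$ of them. Hence there are arbitrarily large $b$ such that $k-k'\le M$ throughout $J=\{b+1,\dots,b+N\}$. Put $\varphi_k=\ln\ell_k$. By (11), as $b\to\infty$,

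$$e^{\varphi_k-\varphi_{k-2}}+e^{\varphi_{k'}-\varphi_{k-2}}=2+o(1),\qquad k\in J.\tag{13}$$

In particular, $\ln q\le\varphi_i-\varphi_{i-1}\le1$ for $b\le i\le b+N$. Thus $\delta=(\varphi_{b+N}-\varphi_b)/N$ lies in $[\ln q,1]$.

The set $J'=\{k\in J:k'\in J\}$ omits at most $s$ elements of $J$. We have

$$\sum_{k\in J'}(\varphi_k-\varphi_{k-2})\ge2N\delta-s-1,\qquad\sum_{k\in J'}(\varphi_k-\varphi_{k'})\le sN\delta.$$

The first bound follows by telescoping over $J$, and the second by telescoping over each label separately. Averaging (13) over $J'$ and using Jensen's inequality gives

$$e^{2\delta}+e^{(2-s)\delta}\le2+O(1/N)+o(1),$$

where the constant in $O(1/N)$ depends only on $s$. Let $b\to\infty$ and then $N\to\infty$. A limit point $\tau\ge q$ of $e^\delta$ satisfies $\tau^2+\tau^{2-s}\le2$. Therefore $q\le\tau_s$.

The last claim follows from $(1+\sqrt{17})/4<1.281<\tau_7$. ∎

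## 3 Examples attaining every order

By Theorem 1, no infinite run on a quadratic has order greater than 1. We now show that changing a quadratic slightly, on a ball about the initial point, produces each order allowed by Theorem 2.

**Theorem 3** Let $m\ge5$ and $\epsilon>0$. Let $A$ be a symmetric positive definite $n\times n$ matrix with at least $m$ distinct eigenvalues. There are a strongly convex $f\in C^\infty(\mathbf R^n)$ and a point $x_0$ such that:

1) $f(x)=\frac12x^{\rm T}Ax$ near $0$, and $\|\nabla^2f-A\|\le\epsilon$ everywhere;

2) NRMIL with exact line search, started at $x_0$ with $d_0=-g_0$, never stops and converges to $0$ with exact order $\tau_m$.

**Proof** Choose unit eigenvectors $v_1,\dots,v_m$ with distinct eigenvalues $\lambda_1,\dots,\lambda_m$, and extend both lists with period $m$. The gradient $g_k$ will be close to a multiple $a_kv_k$.

*Step 1: A sufficient system of equations.* We seek nonzero vectors $g_k,p_k$ with $g_0=p_0$, and positive numbers $\alpha_k,\beta_k$. Write $E_k=\|g_k\|$ and $h_k=g_k^{\rm T}p_{k-2}$. Define $\eta_1=1$ and

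$$\eta_k=\frac{1-\beta_{k-1}|h_k|/(E_kE_{k-1})}{1+\beta_{k-1}^2\|p_{k-2}\|^2/E_{k-1}^2},\qquad k\ge2.\tag{14}$$

We require

$$p_k=g_k+\beta_kp_{k-1},\qquad g_{k+1}=g_k-\alpha_kAp_k\qquad(k\ge1),\tag{15}$$

$$\beta_k=\eta_kE_k^2/E_{k-1}^2\quad(k\ge1),\qquad g_1^{\rm T}p_0=0,\tag{16}$$

$$\frac{\alpha_{k-1}}{\alpha_k}h_{k+1}=\beta_{k-1}h_k+(1-\eta_k)E_k^2\qquad(k\ge2).\tag{17}$$

Let $e_k=g_{k+1}^{\rm T}p_k$. For $k\ge2$, evaluating $\alpha_{k-1}p_k^{\rm T}Ap_{k-1}$ in two ways by (15) and (16) gives

$$\frac{\alpha_{k-1}}{\alpha_k}(e_{k-1}-h_{k+1})=(1-\beta_k)e_{k-1}+\beta_k\beta_{k-1}e_{k-2}-\beta_{k-1}h_k-(1-\eta_k)E_k^2.$$

Adding (17), we find

$$\Big(\frac{\alpha_{k-1}}{\alpha_k}-1+\beta_k\Big)e_{k-1}=\beta_k\beta_{k-1}e_{k-2}.\tag{18}$$

If the factor on the left never vanishes, then $e_0=0$ forces $e_k=0$ for all $k$. In that case $g_k^{\rm T}g_{k-1}=-\beta_{k-1}h_k$, so (14) agrees with (4), and $d_k=-p_k$ and $\beta_k$ satisfy (1).

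*Step 2: The amplitudes.* Let $\xi_k$, $k\ge3$, be unknowns with fixed signs and with $|\xi_k|$ in a fixed compact subset of $(0,\infty)$. We define nonzero numbers $a_k$, $k\ge3-m$, satisfying

$$a_{k-2}^2=\xi_ka_ka_{k-m},\qquad k\ge3.\tag{19}$$

First solve $u_k-2u_{k-2}+u_{k-m}=\ln|\xi_k|$. Factoring the characteristic polynomial reduces this to $m$ successive equations of the form $U_{k+1}-\zeta U_k=H_k$. For $|\zeta|\le1$, solve forward from a zero initial value. For $|\zeta|>1$, take $U_k=-\sum_{i\ge0}\zeta^{-i-1}H_{k+i}$. Each stage raises the degree of a polynomial growth bound by at most one. Taking the real part at the end gives a solution with $|u_k|\le C(k+m)^m$, uniformly in $\xi$. Each $u_k$ is continuous in $\xi$ for the product topology.

For a large parameter $T$, put

$$|a_k|=\exp(-T\tau_m^k-u_k).\tag{20}$$

Take $a_k>0$ for $k\le2$, and let (19) determine the other signs. Then (19) holds because $\tau_m$ solves (2).

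In the rest of the proof, $o(1)$ refers to $T\to\infty$ and is uniform in $k$ and in the unknowns. Put $b_k=(a_k/a_{k-1})^2$. Since $\tau_m>1$,

$$b_k=o(1),\qquad b_{k+1}/b_k=o(1).\tag{21}$$

*Step 3: Scaling.* Let $c_{k,i}=a_k^2/a_{k-i}$ for $0\le i\le m-3$, and let $c_{k,m-2}=a_{k+2}$ and $c_{k,m-1}=a_{k+1}$. Write

$$g_k=\sum_{i=0}^{m-1}c_{k,i}G_{k,i}v_{k-i}\ \ (k\ge1),\qquad p_k=\sum_{i=0}^{m-1}c_{k,i}P_{k,i}v_{k-i}\ \ (k\ge0),\qquad\beta_k=b_kB_k.$$

Fix $G_{k,0}=1$, and fix $P_{0,i}=1$ for $i\le m-3$. By convention $G_{k,m}=1$. The unknowns are the remaining $G_{k,i}$ and $P_{k,i}$, together with $B_k$, $\alpha_k$ and $\xi_{k+2}$ for $k\ge1$. They will range over a bounded box, independent of $T$, on which $B_k$, $\alpha_k$, $|\xi_k|$ and the denominators in Step 4 stay away from zero.

In coordinates, (15) is equivalent to

$$P_{k,0}=1+b_kB_kP_{k-1,m-1},\qquad\alpha_k\lambda_kP_{k,0}=1-b_{k+1}G_{k+1,1},\tag{22}$$

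together with, for $1\le i\le m-1$,

$$(1-\alpha_k\lambda_{k-i})P_{k,i}=\chi_{k,i}G_{k+1,i+1}+\psi_{k,i}B_kP_{k-1,i-1},\tag{23}$$

$$G_{k,i}=P_{k,i}-\psi_{k,i}B_kP_{k-1,i-1}.\tag{24}$$

By (19), the coefficients are

$$(\chi_{k,i},\psi_{k,i})=\begin{cases}(b_{k+1},\,1),&i\le m-4,\\(b_{k+1}/\xi_{k+3},\,1),&i=m-3,\\(1,\,\xi_{k+2}),&i=m-2,\\(1,\,b_k),&i=m-1.\end{cases}$$

Since $c_{k,i}/a_k=o(1)$ for $i\ge1$, we have $E_k^2/a_k^2=1+o(1)$ and $\|p_k\|^2/a_k^2=P_{k,0}^2+o(1)$.

In $h_k/a_k^2$, the term $G_{k,i}P_{k-2,i-2}$ has coefficient $c_{k,i}c_{k-2,i-2}/a_k^2$, with second indices read modulo $m$. This coefficient is $1$ for $i=0,1,2$. It is $O(b_{k-2})$ for $3\le i\le m-2$, and it is $\xi_{k+1}b_{k+1}/b_{k-1}$ for $i=m-1$. By (21),

$$h_k/a_k^2=P_{k-2,m-2}+G_{k,1}P_{k-2,m-1}+G_{k,2}P_{k-2,0}+o(1).\tag{25}$$

Likewise, the coefficients in $g_1^{\rm T}p_0/a_1^2$ are $1$ for $i=0,1$, $O(b_0)$ for $2\le i\le m-2$, and $b_2$ for $i=m-1$. Thus

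$$g_1^{\rm T}p_0/a_1^2=P_{0,m-1}+G_{1,1}+o(1).\tag{26}$$

From (14), $\eta_k=1+o(1)$ and $(1-\eta_k)/\beta_{k-1}=B_{k-1}P_{k-2,0}^2+o(1)$. Also $h_{k+1}/(\beta_{k-1}a_k^2)=O(b_{k+1}/b_{k-1})$. After division by $\beta_{k-1}a_k^2$, equation (17) therefore takes the form

$$h_k/a_k^2=-B_{k-1}P_{k-2,0}^2+o(1).\tag{27}$$

*Step 4: Solving the system.* Solve each equation for one unknown. By (22)–(27), the system (15)–(17) becomes $X=F(X)+\mathcal R_T(X)$. Here $X$ lists the unknowns, $\mathcal R_T=o(1)$ collects the exact remainders, and $X=F(X)$ is the following system. Unless stated otherwise, $k\ge1$ and $1\le i\le m-3$.

$$\begin{aligned}
&B_k=1,\qquad P_{k,0}=1,\qquad\alpha_k=1/(\lambda_kP_{k,0}),\\
&P_{k,i}=\frac{B_kP_{k-1,i-1}}{1-\alpha_k\lambda_{k-i}},\qquad P_{k,m-1}=\frac1{1-\alpha_k\lambda_{k+1}},\\
&G_{k,i}=P_{k,i}-B_kP_{k-1,i-1},\qquad G_{k,m-1}=P_{k,m-1},\qquad P_{0,m-1}=-G_{1,1},\\
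&P_{k,m-2}=-B_{k+1}P_{k,0}^2-G_{k+2,1}P_{k,m-1}-G_{k+2,2}P_{k,0}\qquad(k\ge0),\\
&\xi_{k+2}=\frac{(1-\alpha_k\lambda_{k+2})P_{k,m-2}-G_{k+1,m-1}}{B_kP_{k-1,m-3}},\\
&G_{k,m-2}=P_{k,m-2}-\xi_{k+2}B_kP_{k-1,m-3}.
\end{aligned}$$

Group the unknowns in the displayed order, with $i$ increasing and with all $k$ taken together. There are finitely many groups, and each right side involves only earlier groups. Hence the system has a unique solution $X^*$. It is eventually periodic in $k$, so its entries take finitely many values. No denominator vanishes, because the eigenvalues are distinct and $P_{k,i}$ is a product of nonzero factors for $i\le m-3$.

We must also check that $\xi_{k+2}\ne0$ at $X^*$. For $k\ge1$, put $(x,y,z)=(\lambda_k,\lambda_{k+1},\lambda_{k+2})$. Then

$$P_{k,m-1}=\frac x{x-y},\quad G_{k+2,1}=\frac y{z-y},\quad G_{k+2,2}=\frac{xy}{(z-x)(y-x)},\quad G_{k+1,m-1}=\frac y{y-z}.$$

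It follows that

$$P_{k,m-2}=-1+\frac{xy}{(x-z)(y-z)},\qquad\xi_{k+2}P_{k-1,m-3}=\frac zx-1\ne0.$$

Near $X^*$, the coordinates of $F$ have a common Lipschitz constant $C\ge1$ for the supremum norm. Let $K$ be the box centered at $X^*$ with radius $\delta(2C)^j$ in the $j$th group. For small $\delta>0$, it has the properties required in Steps 2 and 3. Since each group depends only on earlier ones, $F$ maps $K$ into the box with half these radii. Thus $F+\mathcal R_T$ maps $K$ into itself for large $T$.

Each coordinate of this map depends continuously on finitely many unknowns and finitely many $a_k$. By Step 2, the map is continuous in the product topology. Tychonoff's theorem [11] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. We therefore obtain a solution of (15)–(17) in $K$.

For small $\delta$ and large $T$, the factor in (18) is close to $\lambda_k/\lambda_{k-1}-1$ and so is nonzero. By Step 1, $g_{k+1}^{\rm T}p_k=0$ for all $k$, and (1) holds.

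*Step 5: The function.* Put $\alpha_0=1/\lambda_0$, $x_k=A^{-1}g_k$ for $k\ge1$, and $x_0=x_1+\alpha_0p_0$. Then $x_{k+1}=x_k+\alpha_kd_k$ for all $k\ge0$. Moreover,

$$\|x_0\|\asymp a_0,\qquad\sup_{k\ge1}\|x_k\|=o(a_0),\qquad w:=g_0-Ax_0=p_0-Ap_0/\lambda_0-g_1=o(a_0).$$

We correct the gradient at $x_0$ by the usual cutoff construction. Let $\phi$ be smooth, equal to 1 near the origin, and supported in the ball of radius $1/2$. Define

$$f(x)=\frac12x^{\rm T}Ax+\phi\Big(\frac{x-x_0}{\|x_0\|}\Big)w^{\rm T}(x-x_0).$$

Then $\|\nabla^2f-A\|=O(\|w\|/\|x_0\|)=o(1)$. For large $T$, $f$ is strongly convex and satisfies 1).

The points $x_k$ with $k\ge1$ lie outside the support of the added term, so $\nabla f(x_k)=g_k$ for every $k\ge0$. Since $d_0=-g_0$ and $g_{k+1}^{\rm T}d_k=0$, these points form the NRMIL run from $x_0$. By (20), $\ell_k=T\tau_m^k+O((k+m)^m)$. Hence $\ell_{k+1}/\ell_k\to\tau_m$. ∎

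These examples are also runs of the algorithm of [1] with Wolfe line search, for any given sufficient decrease constant $\sigma_1<1/2$, once $\epsilon$ is small enough. Indeed, an exact step satisfies the curvature condition, and by 1) it decreases $f$ by $(\frac12+O(\epsilon))\alpha_k|g_k^{\rm T}d_k|$.

## 4 Conclusions

Under exact line search, near a nondegenerate minimizer with Lipschitz Hessian, no choice of $\mu$ or initial point gives an infinite NRMIL run of Q-order $\sqrt2$ or more. The exact orders above 1 that occur in $n$ variables are precisely $\tau_5,\dots,\tau_n$, so there are none for $n\le4$. For $n\ge7$, the largest Q-order is $\tau_n$, whether or not the run has an exact order.

Some questions remain. For $n\le6$ and runs without an exact order, we only place the supremum of the Q-orders between $\tau_n$ and $(1+\sqrt{17})/4$. We have not shown that the exponent $2$ in Theorem 1 is attained. Our bounds also do not cover inexact line searches, where $\mu$ does affect the iterates.
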